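# Exact Damping Threshold for Fixed-Cadence Linear Foot-Placement Control of Inverted-Pendulum Walkers on Passively Swaying Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability guarantees for walking on a swaying surface usually treat the sway as prescribed. Gangways, floating bridges and footbridges instead react to the walker, and the steps that preserve balance can feed their oscillation. This paper determines how much structural damping prevents this, for the linear inverted pendulum of mass $m$ and height $H$ with a fixed step duration $T$ and a reaction delay $0\le\tau<T$. Among finite-dimensional periodic linear footstep controllers that are stable on firm ground, one is stable on every anchored mass–spring–damper structure whose damping at the foot exceeds $c$ if and only if

$$c\ \ge\ c_\star=\frac{ml}{4}\big(\theta+\sinh\theta\big),\qquad l=\sqrt{g/H},\quad \theta=l(T+\tau).$$

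An explicit static law attains the threshold. It measures the surface displacement but needs no preview and no model of the structure. Its guarantee extends to any number of walkers that share $H$ and $T+\tau$. We also prove a sum rule. For every periodic linear balance controller with a positive reaction delay, including those that act during stance, the mean damping supplied by the walker has the frequency integral $-\pi mg/(2H)$ in the Abel sense. The negative damping associated with the London Millennium Bridge is therefore unavoidable, at some frequency, throughout this class.

## I. Introduction

A legged robot on a moving platform keeps its balance by pushing on that platform. If the platform is heavy or rigidly driven, the push can be ignored. For that setting, Gao et al. [1] extended the angular-momentum-based linear inverted pendulum (ALIP) [2] to a dynamic rigid surface (DRS). They proved that a footstep law stabilizes the resulting ALIP-DRS model under a known periodic sway.

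On a platform that reacts, a second feedback loop appears. Sway changes the footsteps, and the footsteps change the sway. This loop can be unstable even though the walker and the platform are each stable alone. A robot rarely knows the modes of the structure under it. The useful guarantee is thus one that covers all structures with a given amount of damping. This paper finds the smallest amount for which such a guarantee exists in the ALIP-DRS model with linear fixed-cadence stepping.

### A. Related work

*1) Walking under prescribed surface motion.* Since [1], the assumption of known motion has been removed through adaptive ankle control [3] and adaptive rejection of hybrid sinusoidal disturbances [4]. The surface motion remains exogenous in both. A recent survey [5] separates heavy platforms from lightweight ones and lists robot–environment coupling among its open problems. The coupled designs that it reviews, such as walking on a ball [6], address particular platforms.

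*2) Pedestrian-induced sway.* Crowds on the London Millennium Bridge acted as negative dampers [7]. Macdonald [8] reproduced the effect with an inverted pendulum balanced by foot placement, which is essentially the ALIP-DRS model. Belykh et al. [9] derived a general first-order formula for the average damping and illustrated it with three gait models. These studies evaluate given balance laws. They do not decide whether another law could remove the negative damping, or what the best law achieves.

*3) Coupled stability of sampled-data systems.* The closest mathematical precedent is the work of Colgate and Schenkel [10]. They found the physical damping that a given sampled haptic controller needs in order to be passive, using stability against all passive operators as the necessary condition. Dullerud and Glover [11] and Hagiwara and Araki [12] gave exact robustness tests for a given sampled-data loop under time-invariant perturbations. Proposition 4 below adapts the disc argument of [10]. The problem solved here is one of synthesis: the plant is unstable, and the damping is minimized over controllers of every order.

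*4) Integral constraints.* Our sum rule is a relative of Bode's resistance integral [13]. Interpolation constraints at the aliases of an unstable pole, which we also use, are known in sampled-data control [14].

### B. Contribution

All results concern the ALIP-DRS model and the linear controllers defined below. To our knowledge, the following are new.

- **(a)** A static footstep law that is exponentially stable on every anchored linear structure with damping above $c_\star$. The guarantee is additive over walkers that share one tuning parameter (Theorem 1).
- **(b)** A matching impossibility theorem. For each $c<c_\star$, every balancing footstep controller has an exponentially growing motion on some structure with damping above $c$ (Theorem 2).
- **(c)** Two integral identities for a walker's mean damping that do not depend on its controller. For crowds with a common period and a positive reaction delay, they give one-mode structures that are unstable despite damping proportional to the crowd's size (Theorem 3).

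Section II sets up the coupled model. Section III constructs the controller, and Section IV proves that it is optimal. Section V derives the integral identities. Section VI evaluates the results for the Digit parameters of [1]. Sections VII and VIII discuss the scope and conclude.

## II. Coupled ALIP-DRS Model

### A. Walker dynamics

Consider one horizontal direction. Let $x$ be the position of the center of mass relative to the stance foot, and let $v$ be the contact angular momentum divided by $mH$. Let $d$ be the surface displacement and $w=\dot d$ its velocity. The model of [1] is

$$\dot x=v-w,\qquad \dot v=l^2x,\qquad x(kT^+)=x(kT^-)-u_k. \tag{1}$$

Here $u_k$ is the step length, and $v$ is continuous at touchdown. The surface applies the horizontal force $F=m\dot v$ to the walker. The variables are deviations from a nominal motion, so a commanded speed, a step width and any feedforward fixed in advance drop out.

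Each step must be chosen by the time $t_k:=kT-\tau$, where $0\le\tau<T$.

**Definition 1 (Balancing footstep controller).** A *footstep controller* is a real finite-dimensional linear system that reads $(x,v,d,w)$. Its state flows with piecewise continuous coefficients and may jump at finitely many instants per period. Its period $P$ is an integer multiple of $T$. The step $u_k$ is a linear function of its state and readings at $t_k^-$, and is stored until touchdown. The controller is *balancing* if its closed loop with (1) is exponentially stable when $d\equiv0$.

This class includes observers, filters, internal models of the sway, and gains that vary periodically from step to step.

### B. Structure dynamics

The surface belongs to a linear structure with any finite number of degrees of freedom:

$$\mathbf M\ddot{\mathbf q}+\mathbf C\dot{\mathbf q}+\mathbf K\mathbf q=-\mathbf bF,\qquad d=\mathbf b^\top\mathbf q. \tag{2}$$

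The matrices are real and symmetric. For $c\ge0$, let $\mathcal S_c$ be the set of structures with

$$\mathbf M\succ0,\qquad \mathbf K\succ0,\qquad \mathbf C\succ c\,\mathbf b\mathbf b^\top .$$

The condition $\mathbf K\succ0$ says that the structure is *anchored*. The condition on $\mathbf C$ says that it dissipates more power than a dashpot $c$ attached at the foot.

**Remark 1 (Normalized units).** For calculations with one walker we measure time in units of $1/l$ and mass in units of $m$. Then $l=m=1$, $F=x$, $\theta=T+\tau$, and damping is measured in units of $ml$. We write

$$h:=\frac\theta2,\qquad A:=\int_{-h}^{h}\cosh^2t\,dt=\frac{\theta+\sinh\theta}{2},$$

so that $c_\star=A/2$ in these units.

## III. Footstep Control and Stability Analysis

### A. Footstep control law

In physical units, the proposed law is

$$u_k=\gamma\Big[x\cosh\theta+\frac vl\sinh\theta+d\sinh^2\frac\theta2\Big]_{t=t_k^-},\qquad \gamma:=\frac{\theta+\sinh\theta}{lT\cosh lT+\cosh\theta\,\sinh lT}. \tag{3}$$

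**Remark 2 (The law without delay).** For $\tau=0$, the law places the foot so that

$$x(kT^+)=-\frac{\tanh lT}{l}\,v-\frac{1-\operatorname{sech}lT}{2}\,d .$$

The feedback part of the law in [1] is $x(kT^+)=-(v/l)\coth lT$. The two differ by the velocity gain and one displacement term.

### B. Filtered coordinates

In normalized units, define

$$\tilde x=x\cosh h+v\sinh h,\qquad \tilde v=v\cosh h+(x+d)\sinh h,\qquad \tilde w=w\cosh h+d\sinh h .$$

Put $\tilde{\mathbf y}=(\tilde x,\tilde v)^\top$ and $\mathbf e=(\cosh h,\sinh h)^\top$. Substitution in (1) and (3) gives

$$\dot{\tilde x}=\tilde v-\tilde w,\qquad \dot{\tilde v}=\tilde x,\qquad \tilde{\mathbf y}(kT^+)=\tilde{\mathbf y}(kT^-)-u_k\mathbf e,\qquad u_k=\gamma\,\mathbf e^\top\tilde{\mathbf y}(t_k^-). \tag{4}$$

The stance equations keep their form, but a step now moves the state along $\mathbf e$. The surface enters (4) only through $\tilde w$.

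**Proposition 1 (Stability on firm ground).** System (4) is exponentially stable when $\tilde w\equiv0$. In particular, (3) is balancing. ◇

*Proof.* Let $\boldsymbol\Lambda=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. The map from $\tilde{\mathbf y}(t_k^-)$ to $\tilde{\mathbf y}(t_{k+1}^-)$ is

$$e^{\boldsymbol\Lambda T}-\gamma\, e^{\boldsymbol\Lambda(T-\tau)}\mathbf e\mathbf e^\top .$$

Since $\mathbf e^\top e^{\boldsymbol\Lambda t}\mathbf e=\cosh(\theta+t)$, its trace is $2\cosh T-\gamma\cosh2T$ and its determinant is $1-\gamma\cosh T$.

The gain satisfies $1/\gamma=\cosh T-a$, where $a:=(\tau\cosh T+\sinh\tau)/(2A)\ge0$. Moreover,

$$2Aa=2\int_{-\tau/2}^{\tau/2}\cosh\big(t+\tfrac T2\big)\cosh\big(t-\tfrac T2\big)\,dt\le\int_{h-\tau\le|t|\le h}\cosh^2t\,dt<A .$$

The last inequality uses $\tau<h$, which is equivalent to $\tau<T$. Thus $a<1/2$.

The characteristic polynomial is a positive multiple of

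$$\chi(\lambda)=(\cosh T-a)\lambda^2-(1-2a\cosh T)\lambda-a .$$

We have $\chi(\pm1)=(\cosh T\mp1)(1\pm2a)>0$. The product of the roots has modulus $a/(\cosh T-a)<1$. Both roots therefore lie in the open unit disc. When $d\equiv0$, the map $(x,v)\mapsto\tilde{\mathbf y}$ is invertible, which gives the last claim. □

### C. Energy inequality

**Proposition 2 (Bound on the filtered work).** Let (4) start from rest at time $t'$, with a locally square-integrable input. Then, for every $t''\ge t'$,

$$\int_{t'}^{t''}\Big(\tilde x\tilde w+\frac A2\tilde w^2\Big)dt\ge0 .$$

◇

*Rationale of proof.* Each step can be cancelled by adding a multiple of one particular trajectory. The gain $\gamma$ makes this addition leave the integral unchanged. What remains is a pendulum that never steps, and such a pendulum is lossless.

*Proof.* Set $\tilde w=0$ outside $[t',t'']$. By causality, the integral is unchanged and may be taken over $\mathbb R$. By Proposition 1, $\tilde{\mathbf y}$ and $u_k$ decay exponentially.

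For state–input pairs $\mathcal P=(\mathbf y,w)$ and $\mathcal P'=(\mathbf y',w')$, define the symmetric form

$$\mathcal B(\mathcal P,\mathcal P')=\int_{\mathbb R}(xw'+x'w+Aww')\,dt .$$

Wherever both pairs satisfy the stance equations,

$$\frac d{dt}(vv'-xx')=xw'+x'w. \tag{5}$$

Define $\pi_k(\mathbf y,t)=x\cosh(t_k+h-t)+v\sinh(t_k+h-t)$. During stance,

$$\frac d{dt}\pi_k(\mathbf y(t),t)=-w(t)\cosh(t-t_k-h). \tag{6}$$

The control law reads $\pi_k(\tilde{\mathbf y}(t_k^-),t_k)=u_k/\gamma$.

*Step 1: The cancelling trajectories.* Let $I_k=(t_k,(k+1)T)$, an interval of length $\theta$. On $I_k$, put $\varphi_k(t)=\cosh(t-t_k-h)$, and let $\mathbf y_k$ solve the stance equations with input $\varphi_k$ and $\mathbf y_k(t_k)=0$. Extend both functions by zero and write $\mathcal P_k=(\mathbf y_k,\varphi_k)$. Variation of constants gives

$$\mathbf y_k\big((k+1)T^-\big)=-\int_{-h}^h\begin{pmatrix}\cosh(h-t)\\ \sinh(h-t)\end{pmatrix}\cosh t\,dt=-A\mathbf e .$$

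Suppose that $\mathcal P'$ satisfies the stance equations on $I_k$ without a jump. Equation (5), followed by (6), yields

$$\mathcal B(\mathcal P_k,\mathcal P')=A\,\pi_k\big(\mathbf y'((k+1)T^-),(k+1)T\big)+A\int_{I_k}\varphi_kw'\,dt=A\,\pi_k\big(\mathbf y'(t_k^+),t_k\big). \tag{7}$$

For $j\ge k$, the pair $\mathcal P_j$ qualifies and has zero state at $t_k$. By symmetry, $\mathcal B(\mathcal P_k,\mathcal P_j)=0$ for all $j$ and $k$.

*Step 2: Removing the steps.* With $\tilde{\mathcal P}=(\tilde{\mathbf y},\tilde w)$, define

$$\mathcal P^\circ=(\mathbf y^\circ,w^\circ):=\tilde{\mathcal P}+\frac1A\sum_ku_k\mathcal P_{k-1}.$$

At time $kT$, $\tilde{\mathbf y}$ jumps by $-u_k\mathbf e$ and $\mathbf y_{k-1}$ jumps by $A\mathbf e$. Hence $\mathbf y^\circ$ is continuous, satisfies the stance equations on $\mathbb R$, and tends to zero at both ends. By (5),

$$\mathcal B(\mathcal P^\circ,\mathcal P^\circ)=A\int(w^\circ)^2dt .$$

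Because $\tau<T$, the only $\mathbf y_j$ that can be nonzero at $t_k^-$ is $\mathbf y_{k-1}$. By (6),

$$\pi_k(\mathbf y_{k-1}(t_k^-),t_k)=-\int_0^T\cosh(t-h)\cosh(t-h-T)\,dt=-\frac{T\cosh T+\cosh\theta\sinh T}{2}=-\frac A\gamma .$$

Therefore $\pi_k(\mathbf y^\circ(t_k),t_k)=u_k/\gamma-u_k/\gamma=0$. Equation (7) now gives $\mathcal B(\mathcal P_k,\mathcal P^\circ)=0$ for every $k$.

All the series converge absolutely in $L^2$, so bilinearity gives

$$\mathcal B(\tilde{\mathcal P},\tilde{\mathcal P})=\mathcal B(\mathcal P^\circ,\mathcal P^\circ)\ge0 .$$

The left side is twice the integral in the statement. □

### D. Closed-loop stability

Return to physical units and allow $N$ walkers. Walker $i$ has its own parameters and touchdown phase, and stands at $d_i=\mathbf b_i^\top\mathbf q$. The right side of (2) becomes $-\sum_i\mathbf b_iF_i$. The sagittal and frontal dynamics of one robot can be counted as two walkers.

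**Theorem 1 (Stability on all sufficiently damped structures).** Let every walker use (3). Suppose that $p:=l_i\tanh(\theta_i/2)$ is the same for all $i$, as it is when they share $H$ and $T+\tau$. If $\mathbf M\succ0$, $\mathbf K\succ0$ and

$$\mathbf C\succ\sum_{i=1}^Nc_{\star,i}\,\mathbf b_i\mathbf b_i^\top , \tag{8}$$

then the coupled system is uniformly globally exponentially stable. ◇

*Proof.* Define

$$\mathbf Q=\mathbf q-p\,\mathbf K^{-1}\Big(\mathbf M\dot{\mathbf q}+\mathbf C\mathbf q+\sum_i\mathbf b_im_iv_i\Big).$$

Since $F_i=m_i\dot v_i$, the structure equation gives

$$\dot{\mathbf Q}=\dot{\mathbf q}+p\mathbf q,\qquad \mathbf M\ddot{\mathbf Q}+\mathbf C\dot{\mathbf Q}+\mathbf K\mathbf Q=-\sum_i\mathbf b_iF_i^p,\qquad F_i^p:=F_i+pm_iv_i .$$

Put $w_i^p:=\mathbf b_i^\top\dot{\mathbf Q}=w_i+pd_i$. In the normalized units of walker $i$, the pair $(F_i^p,w_i^p)$ equals $(\tilde x_i,\tilde w_i)/\cosh h_i$.

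Let $\mathbf X$ be the complete state, including stored steps, and start at any time $t'$. Below, $L$ denotes constants independent of $t'$, $t$ and the solution, and $\|\cdot\|$ is the norm of $L^2(t',t)$.

Split each system (4) into its response from rest and its free response. Proposition 2 applies to the first. By Proposition 1, the second has $L^2$ norm at most $L|\mathbf X(t')|$. Hence

$$\int_{t'}^t\big(F_i^pw_i^p+c_{\star,i}(w_i^p)^2\big)\ge-L|\mathbf X(t')|\,\|\dot{\mathbf Q}\| .$$

The energy $E=\tfrac12(\dot{\mathbf Q}^\top\mathbf M\dot{\mathbf Q}+\mathbf Q^\top\mathbf K\mathbf Q)$ is nonnegative and continuous at touchdowns. It satisfies

$$\dot E=-\dot{\mathbf Q}^\top\mathbf C\dot{\mathbf Q}-\sum_iF_i^pw_i^p .$$

Integrating and using (8), we obtain for some $\delta>0$

$$\delta\|\dot{\mathbf Q}\|^2\le L|\mathbf X(t')|^2+L|\mathbf X(t')|\,\|\dot{\mathbf Q}\| .$$

Thus $\|\dot{\mathbf Q}\|\le L|\mathbf X(t')|$. The stable equation $\dot{\mathbf q}+p\mathbf q=\dot{\mathbf Q}$ transfers this bound to $\mathbf q$ and $\dot{\mathbf q}$. Proposition 1 transfers it to the states of (4), and hence to $(x_i,v_i)$. So $\|\mathbf X\|\le L|\mathbf X(t')|$.

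We finish with Datko's argument [15]. Transition matrices over intervals of length at most one are uniformly bounded. The $L^2$ bound therefore gives $|\mathbf X(t)|\le L|\mathbf X(t')|$ for all $t\ge t'$. Applying this from each intermediate time gives

$$(t-t')|\mathbf X(t)|^2\le L\|\mathbf X\|^2\le L|\mathbf X(t')|^2 .$$

The norm of the state consequently halves over a fixed time. □

**Remark 3 (Unknown external sway).** Bounded wave loads, base motion, pushes and step-width offsets enter the model additively. Under Theorem 1, every such forcing produces a unique bounded motion on $\mathbb R$, and that motion attracts all others exponentially. The forcing need not be known or periodic.

## IV. Necessity of the Damping Threshold

This section uses normalized units and fixes an arbitrary balancing controller. Let $\nu=2\pi/T$. A hat denotes the Laplace transform.

The idea is that a motion beginning just after a decision receives no corrective step for a time $\theta$. An arbitrary input could exploit that interval directly. A time-invariant structure cannot choose its motion freely, so we must show that its modes can achieve the same effect.

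### A. Response of an arbitrary controller

Use $r=d+w$ as the input. Then $\dot d=-d+r$ and $w=r-d$. With $d$ appended to the state, the walker is an exponentially stable periodic system driven by $r$ in its flow and its jumps.

For bounded continuous $r$, this system has a unique bounded solution on $\mathbb R$. Variation of constants expresses its steps as

$$u_k=\int r(kT-t)\,d\kappa_k(t).$$

The $\kappa_k$ are real measures on $[\tau,\infty)$ with exponentially decaying variation. They are periodic in $k$, with period $P/T$. Let $\kappa$ be their average over one period.

Shifting the controller in time by multiples of $T$ permutes the $\kappa_k$ cyclically. We call the mean of the bounded responses of these $P/T$ shifted controllers the *averaged response*. By linearity it solves (1), with steps

$$\bar u_k=(\kappa*r)(kT). \tag{9}$$

Finally, define

$$Z_0(s)=\frac{s}{1-s^2},\qquad \alpha(\Omega)=\frac1{1-i\Omega},\qquad \beta(\Omega)=\frac{\hat\kappa(i\Omega)}T .$$

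The function $Z_0$ is the transfer function from $w$ to $F$ during stance. It is purely imaginary on the imaginary axis. Both $\alpha$ and $\beta$ are bounded.

### B. Destabilizing structures

The next proposition is a multi-mode version of the usual averaging calculation, as in [9].

**Proposition 3 (Instability of heavy modes).** Consider a finite-dimensional $P$-periodic linear impulsive system that reads $(d,w)$, produces a force $F$, and is exponentially stable when $d\equiv0$. The force may include impulses at the jump instants.

Let $\Omega_n$, $n\in J$, be finitely many distinct real frequencies for which $e^{i\Omega_nP}$ has one common nonreal value. Let $Z_{nj}$ be the mean of $e^{-i\Omega_nt}F$ in the steady response to $w=e^{i\Omega_jt}$, $d=w/(i\Omega_j)$, and put $\mathbf Z=(Z_{nj})$.

Suppose that $c\ge0$, that $\operatorname{Re}z_n>0$ for all $n$, and that $\operatorname{diag}(z_n)+c\mathbf I+\mathbf Z$ has an eigenvalue with negative real part. Then, for all large $\mu$, the structure

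$$\mathbf M=\mu\mathbf I,\quad \mathbf C=\operatorname{diag}(\operatorname{Re}z_n)+c\mathbf 1\mathbf 1^\top,\quad \mathbf K=\operatorname{diag}(\mu\Omega_n^2-\Omega_n\operatorname{Im}z_n),\quad \mathbf b=\mathbf 1$$

belongs to $\mathcal S_c$, and the coupled system has a Floquet multiplier of modulus greater than one. ◇

*Proof.* No $\Omega_n$ vanishes, so $\mathbf K\succ0$ for large $\mu$. With $\epsilon=1/\mu$, the structure obeys

$$\ddot q_n+\Omega_n^2q_n=\epsilon f_n,\qquad f_n=-(\operatorname{Re}z_n)\dot q_n+\Omega_n(\operatorname{Im}z_n)q_n-cw-F .$$

The monodromy matrix is analytic in $\epsilon$ and block triangular at $\epsilon=0$.

Since $\lambda_0:=e^{i\Omega_nP}$ is nonreal, it has algebraic multiplicity $|J|$ at $\epsilon=0$. It also has $|J|$ independent eigenvectors. The $j$th is the motion $q_j=e^{i\Omega_jt}/(i\Omega_j)$, with the other modes at rest and the walker in its steady response. Thus $\lambda_0$ is semisimple.

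The dual left eigenvectors are $\ell_n=(\dot q_n+i\Omega_nq_n)/2$. They satisfy

$$\ell_n(P)=\lambda_0\Big(\ell_n(0)+\frac\epsilon2\int_0^Pe^{-i\Omega_nt}f_n\,dt\Big).$$

Along the $j$th unperturbed motion, the mean of $e^{-i\Omega_nt}f_n$ is $-(z_n+c)\delta_{nj}-Z_{nj}$.

The first-order splitting of a semisimple eigenvalue is given by the eigenvalues of the perturbation compressed to its eigenspace [16, Ch. II]. The multipliers near $\lambda_0$ are therefore

$$\lambda_0\big(1-\epsilon P\lambda/2+o(\epsilon)\big),$$

where $\lambda$ ranges over the eigenvalues of $\operatorname{diag}(z_n)+c\mathbf I+\mathbf Z$. If $\operatorname{Re}\lambda<0$, this number has modulus greater than one for small $\epsilon>0$. □

From now on, set $\Omega_n=\Omega+n\nu$. Write $\alpha_n=\alpha(\Omega_n)$, $\beta_n=\beta(\Omega_n)$ and $\eta_n=\alpha_n\beta_n$.

**Proposition 4 (Aliasing inequality).** Let $c>0$, and suppose that no structure in $\mathcal S_c$ gives a multiplier of modulus greater than one. Then, for $\Omega P\notin\pi\mathbb Z$ and every finite $J\subset\mathbb Z$,

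$$\Big|2c+\sum_{n\in J}\eta_n\Big|\ge\sum_{n\in J}|\eta_n|. \tag{10}$$

◇

*Proof.* For $w=e^{i\Omega_jt}$ we have $r=\zeta_jw$, where $\zeta_j=(1+i\Omega_j)/(i\Omega_j)$. The steps are $u_k=\zeta_j\hat\kappa_k(i\Omega_j)e^{i\Omega kT}$. The impulse train $\sum_ku_k\delta_{kT}$ therefore has Fourier coefficient $\zeta_j\beta_j$ at every frequency $\Omega_n$.

This train enters (1) in the same way as $w$, so

$$Z_{nj}=Z_0(i\Omega_n)(\delta_{nj}+\zeta_j\beta_j). \tag{11}$$

Since $\zeta_nZ_0(i\Omega_n)=\alpha_n$, conjugation by $\operatorname{diag}(\zeta_n)$ turns the matrix in Proposition 3 into

$$\operatorname{diag}\big(z_n+c+Z_0(i\Omega_n)\big)+\boldsymbol\alpha\boldsymbol\beta^\top .$$

This matrix is singular exactly when $\sum_n\eta_ny_n=-1$, where $y_n=1/(z_n+c+Z_0(i\Omega_n))$.

As $z_n$ ranges over the open right half-plane, $y_n$ fills the open disc with center and radius $1/(2c)$. If (10) fails, $\sum_n\eta_ny_n$ thus fills an open disc that contains $-1$. Choose the $z_n$ to make the matrix singular, and then subtract the same small $\delta>0$ from each. Their real parts stay positive, and the matrix acquires the eigenvalue $-\delta$. Proposition 3 contradicts the hypothesis. □

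**Proposition 5 (Balanced form of the inequality).** Let $c>0$, and suppose that (10) holds for every finite $J$. If $a_na_n'=\eta_n$ and $|a_n|=|a_n'|$, then every absolutely summable sequence $(f_n)$ satisfies

$$\operatorname{Re}\Big[\Big(\sum_n\bar f_na_n\Big)\Big(\sum_na_n'f_n\Big)\Big]\ge-c\sum_n|f_n|^2 .$$

◇

*Proof.* The $\eta_n$ are bounded, so it suffices to treat a finite index set. Put $G=\sum\eta_n$ and $S=\sum|\eta_n|$.

The Hermitian part of $\mathbf a\mathbf a'^\top$ has rank at most two, trace $\operatorname{Re}G$, and squared Frobenius norm $(S^2+\operatorname{Re}(G^2))/2$. Its nonzero eigenvalues are therefore among

$$\tfrac12\Big(\operatorname{Re}G\pm\sqrt{S^2-(\operatorname{Im}G)^2}\Big).$$

From $|2c+G|\ge S\ge|G|$ we get $\operatorname{Re}G\ge-c$. Hence $2c+\operatorname{Re}G$ is positive, and by (10) it is at least $\sqrt{S^2-(\operatorname{Im}G)^2}$. Every eigenvalue is thus at least $-c$. □

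### C. Main theorem

**Theorem 2 (Exact damping threshold).** Let $0\le\tau<T$ and $c\ge0$. A balancing footstep controller that makes (1)–(2) exponentially stable for every structure in $\mathcal S_c$ exists if and only if

$$c\ \ge\ c_\star=\frac{ml}4\Big(l(T+\tau)+\sinh\big(l(T+\tau)\big)\Big).$$

If $c\ge c_\star$, the law (3) is such a controller. If $c<c_\star$, every balancing controller has an exponentially growing solution on some structure in $\mathcal S_c$. ◇

*Rationale of proof.* A causal filter with a causal inverse can give the two factors of $\eta_n$ nearly equal moduli. Proposition 5 then becomes an energy inequality. Such a filter does not alter the stance dynamics before the first corrective step, so the inequality can be tested on an uncontrolled pendulum.

*Proof.* Sufficiency is Theorem 1 with $N=1$. For necessity we may assume $c>0$, since the sets $\mathcal S_c$ are nested. Suppose that no structure in $\mathcal S_c$ gives exponential growth. We show that $c\ge A/2$.

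*Step 1: The filter.* A measurable function on the imaginary axis that is bounded above and away from zero is the boundary modulus of an outer function $D$, with $D$ and $1/D$ in $H^\infty$ of the right half-plane [17, Ch. II]. If the modulus is even, $D$ can be chosen real on the real axis. For $0<\epsilon\le1$, choose $D$ in this way with

$$|D(i\Omega)|^2=\frac{|\beta(\Omega)|+\epsilon}{|\alpha(\Omega)|+\epsilon}.$$

Both $D$ and $D^{-1}$ act as real, causal, time-invariant operators on $L^2(\mathbb R)$.

Fix a real $f\in C_c^\infty(-\tau,T)$ and put $r=D^{-1}f$. Its Fourier transform decays rapidly. So $r$ is smooth and bounded, lies in $L^2$, and has square-summable samples on every periodic grid. Let $\xi=x+v$ in the averaged response to $r$. Exponential stability gives $\xi\in L^2$, and (1) gives

$$\dot\xi=\xi-w-\sum_k\bar u_k\delta_{kT}. \tag{12}$$

We compute $\int f\,(D\xi)\,dt$ in two ways.

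*Step 2: Time domain.* By causality, $r$ and the response vanish for $t\le-\tau$. By (9), $\bar u_k=0$ for $k\le0$. For $t<T$, equation (12) and the relations $w=r-d$, $\dot d=-d+r$ therefore give

$$\xi(t)=-\int_{-\tau}^t\cosh(t-t')\,r(t')\,dt' .$$

On $(-\infty,T)$, then, $\xi$ agrees with $k_0*r$, where $k_0(t)=-\cosh t$ on $[0,\theta]$ and $k_0=0$ elsewhere. Since $D$ is causal and commutes with convolution, $D\xi=k_0*f$ on the same half-line. Thus

$$\int f\,(D\xi)\,dt=-\frac12\iint f(t)f(t')\cosh(t-t')\,dt\,dt'. \tag{13}$$

The right side depends neither on $\epsilon$ nor on the controller.

*Step 3: Frequency domain.* Fourier inversion of (9) shows that the $\bar u_k$ are the Fourier coefficients of the $\nu$-periodic function $\sum_n\beta_n\hat r(i\Omega_n)$. Transforming (12) gives

$$\hat\xi(i\Omega)=Z_0(i\Omega)\hat r(i\Omega)+\alpha(\Omega)\sum_n\beta_n\hat r(i\Omega_n).$$

Write $f_n=\hat f(i\Omega_n)$ and $D_n=D(i\Omega_n)$. In Parseval's identity the term $Z_0|\hat f|^2$ is imaginary. Folding the remaining term onto $[0,\nu)$ gives

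$$2\pi\int f\,(D\xi)\,dt=\int_0^\nu\operatorname{Re}\Big[\Big(\sum_n\bar f_nD_n\alpha_n\Big)\Big(\sum_n\frac{\beta_n}{D_n}f_n\Big)\Big]d\Omega. \tag{14}$$

By construction,

$$|D\alpha|^2\le|\alpha|(|\beta|+1),\qquad |\beta/D|^2\le|\beta|(|\alpha|+1),$$

and both left sides tend to $|\alpha\beta|$ as $\epsilon\to0$.

Let $a_n$ and $a_n'$ have modulus $|\eta_n|^{1/2}$ and the phases of $D_n\alpha_n$ and $\beta_n/D_n$, respectively. Then $a_na_n'=\eta_n$ for every $\epsilon$. The differences $D_n\alpha_n-a_n$ and $\beta_n/D_n-a_n'$ are uniformly bounded and tend to zero almost everywhere along any sequence $\epsilon\to0$. Also, $\sum_n|f_n|$ is bounded on $[0,\nu)$.

By dominated convergence, substituting $a_n$ and $a_n'$ in (14) changes it by $o(1)$. Propositions 4 and 5 apply for almost every $\Omega$, so

$$\int f\,(D\xi)\,dt\ge-c\int f^2dt-o(1).$$

*Step 4: The test function.* Combining this bound with (13) and letting $\epsilon\to0$, we obtain

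$$\frac12\iint f(t)f(t')\cosh(t-t')\,dt\,dt'\le c\int f^2dt .$$

By density, this holds for all real $f\in L^2(-\tau,T)$. Translate the interval to $(-h,h)$ and take $f(t)=\cosh t$. The addition formula for $\cosh(t-t')$ shows that the left side is $A^2/2$. The right side is $cA$. Hence $c\ge A/2$. □

**Corollary 1 (Exact threshold for a group).** Let $N$ walkers with the same $m,H,T,\tau$ share one contact vector $\mathbf b$. Balancing controllers that give exponential stability for all touchdown phases and all structures in $\mathcal S_c$ exist if and only if $c\ge Nc_\star$. ◇

*Proof.* Sufficiency follows from Theorem 1. For necessity, let the touchdowns coincide. The mean state obeys (1) with the mean step, and the total force is that of one walker of mass $Nm$. The deviations from the mean can be counted as controller states. Theorem 2 applies to this single walker. □

## V. Integral Constraints on the Walker's Damping

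The structures used in Theorem 2 may have many modes. This section shows that one mode already suffices for instability when the damping is smaller.

We also admit *stance action*. In normalized units, the second equation of (1) becomes $\dot v=x+e$, and the force is still $F=\dot v$. The signal $e$ is a further output of the finite-dimensional periodic linear controller. It may contain finitely many impulses per period, and at time $t$ it depends only on readings up to $t-\tau$. This term represents ankle torque, changes of centroidal angular momentum, and, to first order, touchdowns displaced from the nominal clock. The walker must still be exponentially stable when $d\equiv0$.

Let $Z(i\Omega)$ be the mean of $e^{-i\Omega t}F$ in the steady response to $w=e^{i\Omega t}$, $d=w/(i\Omega)$. The walker's *mean damping* is $\sigma(\Omega):=\operatorname{Re}Z(i\Omega)$. Where it is negative, the walker supplies energy to the surface on average over its gait phase.

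**Theorem 3 (Unavoidable negative damping).** The following statements hold in physical units.

**(a)** If $\tau>0$, every balancing walker, with or without stance action, satisfies

$$\lim_{\epsilon\downarrow0}\int_0^\infty e^{-\epsilon\Omega}\sigma(\Omega)\,d\Omega=-\frac{\pi mg}{2H}.$$

**(b)** Without stance action, and also when $\tau=0$, every balancing walker satisfies

$$\frac1\pi\int_{\mathbb R}\frac{l\,\sigma(\Omega)}{l^2+(\Omega-\nu)^2}\,d\Omega=-\frac{ml^3}{4l^2+\nu^2},\qquad \nu=\frac{2\pi}T .$$

**(c)** Let $N$ walkers as in (a) share one rigid surface. Suppose that they have a common period and reaction delays of at least $\tau>0$. Their masses, heights, controllers and phases are otherwise arbitrary. If

$$0<c\le\frac\tau2\sum_i\frac{m_ig}{H_i},$$

then they destabilize some one-mode structure with damping coefficient $c$. The same conclusion holds for walkers as in (b) with common $T$ and $H$ if $0<c<l^3\sum_im_i/(4l^2+\nu^2)$. ◇

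*Proof.* (a) Use normalized units. Multiplying input and output by $1+1/(i\Omega)$ shows that $Z$ is also the mean frequency response from $r$ to $v+\dot v$.

By variation of constants, the kernel of this map is a real measure on $\{(t,t'):t'\le t\}$. It is invariant under a common shift by $P$ and decays exponentially in $t-t'$. Push one period of this kernel forward under $(t,t')\mapsto t-t'$ and divide by $P$. The result is an exponentially decaying measure $\rho$ on $[0,\infty)$ with

$$Z(s)=\int e^{-st}d\rho(t).$$

No step or stance action responds to $r$ within a time shorter than $\tau$. On $[0,\tau)$, therefore, $\rho$ equals the stance kernel found in Step 2 above:

$$d\rho(t)=-\cosh t\,dt. \tag{15}$$

By Fubini's theorem and (15),

$$\int_0^\infty e^{-\epsilon\Omega}\sigma(\Omega)\,d\Omega=\int\frac{\epsilon}{\epsilon^2+t^2}\,d\rho(t)\ \longrightarrow\ -\frac\pi2 .$$

Restoring units multiplies the limit by $ml^2=mg/H$.

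(b) The representation of $Z$ by $\rho$ also holds when $\tau=0$. Equation (11) and analytic continuation give

$$Z(s)=Z_0(s)+\frac{\hat\kappa(s)}{T(1-s)},\qquad \operatorname{Re}s\ge0,\ s\ne1. \tag{16}$$

Take $r\in C_c^\infty(\mathbb R)$. Multiplying (12) by $e^{-t}$ and integrating yields

$$\int e^{-t}w\,dt+\sum_k\bar u_ke^{-kT}=0 .$$

Apply this identity to the translates $r(\cdot-t')$, and put $\psi(t)=e^{-t}(\kappa*r)(t)$. After cancelling $e^{-t'}$, we find that $\sum_k\psi(kT-t')$ does not depend on $t'$. Its first Fourier coefficient vanishes, so

$$\hat\kappa(1+i\nu)\,\hat r(1+i\nu)=0 .$$

As $r$ is arbitrary, $\hat\kappa(1+i\nu)=0$. By (16),

$$\operatorname{Re}Z(1+i\nu)=\operatorname{Re}Z_0(1+i\nu)=-\frac1{4+\nu^2}.$$

The Poisson formula for the bounded harmonic function $\operatorname{Re}Z$ proves (b).

(c) The nonnegative weight $W(\Omega)=2(1-\cos\Omega\tau)/(\pi\tau\Omega^2)$ satisfies

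$$\int_0^\infty W(\Omega)\cos\Omega t\,d\Omega=\max(1-t/\tau,0),\qquad t\ge0 .$$

In particular, it has integral one. Equation (15) in physical units gives

$$\int_0^\infty W\sigma_i\,d\Omega=-m_il_i^2\int_0^\tau\Big(1-\frac t\tau\Big)\cosh(l_it)\,dt<-\frac{\tau m_ig}{2H_i}.$$

Each $\sigma_i$ is continuous and even. Hence $c+\sum_i\sigma_i<0$ on a nonempty open set of positive frequencies. In the second case of (c), summing (b) over the walkers gives the same conclusion.

Choose $\Omega$ in this set with $\Omega P\notin\pi\mathbb Z$, where $P$ is a common period. Apply Proposition 3 to the total force, with this single frequency, dashpot $c/2$ and $z_0=c/2$. The resulting one-mode structure has damping $c$ and is unstable. □

## VI. Evaluation for the Digit Parameters

The simulations in [1] use $m=46.1$ kg, $H=0.9$ m and $T=0.4$ s. The threshold is then $c_\star\approx116$ N·s/m without delay, and $c_\star\approx158$ N·s/m with $\tau=0.1$ s.

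For comparison, consider the law of [1] with its feedforward fixed in advance. In normalized units its feedback is $u_k=(x+v\coth T)(kT^-)$. Variation of constants gives

$$\sum_{j\ge0}u_{k-j}\sinh\big((j+1)T\big)=-\int_0^\infty w(kT-t)\sinh(t+T)\,dt$$

for responses from rest. Taking transforms and using $\hat w=s\hat r/(1+s)$, we obtain

$$\hat\kappa(s)=\big(1-2e^{-sT}\cosh T+e^{-2sT}\big)\frac{s(s+\coth T)}{(1+s)(1-s^2)} .$$

Equation (16) then yields

$$\sigma(\Omega)=\frac{2\Omega(\cosh T-\cos\Omega T)(\Omega\cos\Omega T-\coth T\sin\Omega T)}{T(1+\Omega^2)^2}.$$

Since $\Omega\cot\Omega T<1/T<\coth T$ on $(0,\pi/T)$, this damping is negative at every positive frequency below half the step rate, which is 1.25 Hz here.

At 0.87 Hz, it is approximately $-134$ N·s/m. Consider a sufficiently heavy one-mode structure at that frequency with damping 125 N·s/m. Under the feedback of [1], the coupled model is unstable by Proposition 3. Under (3) with $\tau=0$, it is stable on that structure and on every other anchored structure with as much damping. This does not conflict with [1], whose result assumes prescribed sway.

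## VII. Discussion

The threshold depends on the step duration and the delay only through their sum. This sum is the longest time for which a new surface motion can go uncorrected. For small $\theta$,

$$c_\star\approx\frac{mg}{H}\cdot\frac{T+\tau}{2}.$$

Without delay, this has the form of the Colgate–Schenkel bound for a sampled spring [10], with the gravitational stiffness $mg/H$ in place of the spring constant. For large $\theta$, the pendulum's instability makes the required damping grow exponentially.

The impossibility result also applies locally to smooth nonlinear controllers with the same clock. If such a controller makes a gait exponentially stable on firm ground, its linearization is balancing. A multiplier outside the unit circle then makes the nonlinear gait unstable.

The results have four main limitations.

- **Model.** They concern the reduced-order model, with unrestricted step length and fixed contact vectors. No full-order guarantee or experimental validation is claimed.
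- **Sensing and anchoring.** The law (3) uses the surface displacement, and Theorem 1 needs an anchored structure. The walker's position along the surface is not regulated, so a constant surface offset produces a steady drift.
- **Worst case.** The threshold is taken over all structures in $\mathcal S_c$. A controller designed for one known structure, or one that adapts to it, may need less damping.
- **Stance action.** With ankle torque or variable step timing and a positive delay, Theorem 3 gives a positive lower bound on the required damping. The exact threshold for that larger class is not determined here.

## VIII. Conclusion

For the ALIP-DRS model with linear fixed-cadence stepping and a delay shorter than one step, stable walking can be guaranteed on all anchored linear structures exactly when their damping exceeds a level of at least $c_\star=\frac{ml}{4}(\theta+\sinh\theta)$. A static law with three gains attains this bound, and no controller in the class improves on it. For any positive reaction delay, the frequency integral of the walker's mean damping is fixed at $-\pi mg/(2H)$. Controller design can move this negative damping between frequencies but cannot remove it.
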